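# Detection limits for spiked covariance matrices with sparse rows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large *p* small *n*; Minimax lower bound; Power enhancement; Projection; Spiked covariance matrix

**AMS subject classification:** 62H15, 62C20

## Abstract

Guo and Cui proposed projection tests for spiked covariance matrices and justified their conditions by assuming that the rows lie in a fixed $\ell_{1/2}$ ball. This paper studies what any test can achieve on that class, for Gaussian data with $p\ge n$ and $\ln p=n^{o(1)}$. With $K$ spikes, a largest spike of order $\min(K^{1/9}n^{-1/3},n^{-3/10})$ can be undetectable. When the covariances are nonnegative, one adaptive test attains this bound for every $K$, up to a factor $n^{o(1)}$. Its analysis rests on a new bound for weighted triangle counts in nonnegative random matrices. The rates are exact up to constants in two cases: $(\ln p/n)^{1/3}$ for bounded $K$ and arbitrary signs, and $(\ln p/n)^{3/10}$ for unrestricted $K$ and nonnegative loadings. When both $K$ and the signs are unrestricted, the exponent is shown to lie between $2/7$ and $3/10$. Versions for $\ell_q$ balls with $0\le q<1$ are given under growth conditions.

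## 1. Introduction

The detection of low-rank departures from an identity covariance matrix has been studied extensively. Onatski et al. [20] and Ke [17] treated several spikes with unstructured directions. For one spike with a $k$-sparse direction, Berthet and Rigollet [2] obtained the detection rate $\sqrt{k\ln p/n}$ in the very sparse regime. Cai et al. [7] obtained the rate $\sqrt{k\ln(ep/k)/n}$ for rank detection when all directions share a support of size $k$. Their rate does not depend on the number of spikes.

A different assumption is that each row of the covariance matrix lies in an $\ell_q$ ball of radius $s$. Thresholding then estimates the matrix in spectral norm at the rate $s(\ln p/n)^{(1-q)/2}$ [3,6], which is minimax [8]. Fan et al. [12] studied entrywise functionals of such matrices. Birnbaum et al. [4] noted that sparse spikes yield sparse rows, and that their directions can be estimated faster than the matrix.

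Guo and Cui [14] combined the spiked model with row sparsity. They estimate a direction from one part of the sample, test the variance along it on the other part, and add a power enhancement component in the sense of Fan et al. [11]. Their Remark 3 appeals to the $\ell_{1/2}$ class of [6] to justify their Conditions (C4) and (C5). Under those conditions, spikes of size $n^{-1/2+o(1)}$ are detected.

The results above do not determine the detection boundary for this combination. Consider $K$ spikes and at most $s$ nonzero entries per row, and measure the largest spike in units of $n^{-1/2}$, ignoring logarithms. The lower bound from [2] is $s^{1/2}$. The perturbation has at most $Ks$ nonzero rows, so sparse eigenvalues and thresholding give the upper bound $\min(K^{1/2}s^{1/2},s)$. We prove the lower bound
$$\min(K^{1/6}s^{1/2},\,s^{2/3})$$
for sufficiently large $p$, and show that it is attained up to $n^{o(1)}$ when the covariances are nonnegative. For arbitrary signs we reduce the upper bound to $\min(K^{1/4}s^{1/2},s^{3/4})$. The least favorable matrices consist of many overlapping groups of variables. Each group is too weak to be found, but together they create one large eigenvalue.

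Section 2 contains the lower bound and a projection test. Section 3 constructs the power enhancement component that matches the lower bound. Section 4 applies the results to the class used in [14] and gives an example that sparse eigenvalues miss. All proofs are in the Appendix.

## 2. Detection limits and projection tests

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$ and let $\mathbf S=n^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$. An unknown mean would cost one observation. The hypotheses are
$$\mathcal H_0:\boldsymbol\Sigma=\mathbf I_p\quad\text{vs.}\quad\mathcal H_1:\boldsymbol\Sigma=\mathbf I_p+\mathbf A,\qquad \mathbf A=\mathbf V\boldsymbol\Omega\mathbf V^\top,$$
where $\mathbf V$ has orthonormal columns and $\boldsymbol\Omega$ is diagonal with positive entries $\omega_1\ge\omega_2\ge\cdots$.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $|\mathbf A|_1=\sum_{i,j}|A_{ij}|$. The matrix $\mathbf A_U$ agrees with $\mathbf A$ on $U\times U$ and vanishes elsewhere. Inequalities between matrices are entrywise.

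### 2.1. Parameter spaces

Fix $q\in[0,1)$ and $L>1$, and set $0^0=0$. The radius $s>0$ and the number $K\in\{1,2,\dots,\infty\}$ may depend on $n$. Define
$$\mathcal U_K=\Big\{\boldsymbol\Sigma=\mathbf I_p+\mathbf A:\ \mathbf A\text{ positive semidefinite},\ \operatorname{rank}(\mathbf A)\le K,\ \|\boldsymbol\Sigma\|\le L,\ \max_i\sum_j|A_{ij}|^q\le s\Big\}.$$
Two subclasses will be used.

- $\mathcal U_K^+$ consists of the members with *nonnegative covariances*, i.e., $\mathbf A\ge0$.
- $\mathcal U_K^{++}\subset\mathcal U_K^+$ consists of the members with *nonnegative loadings*, i.e., $\mathbf A$ is a finite sum $\sum_k\mathbf u_k\mathbf u_k^\top$ with $\mathbf u_k\ge0$.

Both alternatives simulated in [14] have nonnegative loadings.

For a noise level $t>0$, put $s_t=st^{-q}$ and
$$r_K(t)=t\min\big\{(s_tK^{(1-q)/3})^{1/(2-q)},\ s_t^{2/(3-q)}\big\},$$
$$\bar r_K(t)=t\min\big\{(s_tK^{(1-q)/2})^{1/(2-q)},\ s_t^{3/(4-q)}\big\}.$$
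Both functions increase with $t$, and multiplying $t$ by $x\ge1$ multiplies them by at most $x$. Let $\tau=\sqrt{\ln p/n}$. The following conditions refer to $n\to\infty$.

**(A1)** $p\ge n$ and $\ln p=n^{o(1)}$.

**(A2)** $s_\tau\ge(\ln p)^2$, $r_K(\tau)\to0$, and $n\,r_K(\tau)^2\le p^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$.

Condition (A2) is needed only for the lower bound. It follows from (A1) when $q=1/2$ and $s$ is fixed.

### 2.2. Lower bound

**Theorem 1.** *Assume (A1)–(A2) and let $r=r_K(n^{-1/2})$. There is a constant $c>0$ such that every sequence of tests $\phi$ satisfies*
$$\Pr\nolimits_{\mathbf I_p}(\phi=1)+\sup\big\{\Pr\nolimits_{\boldsymbol\Sigma}(\phi=0):\boldsymbol\Sigma\in\mathcal U_K^{++},\ cr\le\omega_1\le r/c\big\}\ge1-o(1).$$
*If $K=1$ or $K=\infty$, the same holds with $r=r_K(\tau)$.*

The bound therefore applies to $\mathcal U_K^+$ and $\mathcal U_K$ as well, and to any elliptical model that contains the Gaussian one.

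### 2.3. Performance of a projection test

Split the sample into parts of sizes $n_1\asymp n_2\asymp n$, with sample covariance matrices $\mathbf S^{(1)}$ and $\mathbf S^{(2)}$. We keep the statistic of [14], but choose its direction by a multiscale version of the sparse eigenvalue statistic of [2]:
$$\widehat{\mathbf v}\in\operatorname*{argmax}_{\|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le\tau^{-2}}\frac{\mathbf x^\top(\mathbf S^{(1)}-\mathbf I_p)\mathbf x}{\sqrt{\|\mathbf x\|_0}},\qquad J_1=\sqrt{n_2/2}\,\big(\widehat{\mathbf v}^\top\mathbf S^{(2)}\widehat{\mathbf v}-1\big).\tag{1}$$
The test rejects when $J_1\ge z_\alpha$, the upper $\alpha$ quantile of $\mathcal N(0,1)$.

**Theorem 2.** *Under (A1), this test has asymptotic size $\alpha$. For a sufficiently large constant $C$, its power tends to 1 uniformly over*

*(i) $\boldsymbol\Sigma\in\mathcal U_K$ with $\omega_1\ge C\bar r_K(\tau)$;*

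*(ii) $\boldsymbol\Sigma\in\mathcal U_\infty^{++}$ with $\omega_1\ge Cr_\infty(\tau)$.*

Under (A1)–(A2), the detection boundary is thus of exact order $r_1(\tau)$ on $\mathcal U_K$ for bounded $K$, and of exact order $r_\infty(\tau)$ on $\mathcal U_\infty^{++}$.

## 3. Power enhancement through triangles

Nonnegative covariances need not come from nonnegative loadings, and Section 4.2 shows that the argument for Theorem 2(ii) fails on $\mathcal U_\infty^+$. We use another feature of the alternative. If $\mathbf A\ge0$ is viewed as a weighted graph, then $|\mathbf A|_1$ counts its edges and $\operatorname{tr}(\mathbf A^3)$ counts its triangles. A single test detects every perturbation with enough triangles per edge, without any assumption on sparsity or rank.

**Theorem 3.** *Let $p\ge n$ and $t_*=\exp(C_*\sqrt{\ln n})\ln p/\sqrt n$, where $C_*$ is a sufficiently large constant. For all large $n$, there is a test $\psi$, depending only on $(n,p,L)$, such that $\Pr_{\mathbf I_p}(\psi=1)\le2/p$, and $\Pr_{\boldsymbol\Sigma}(\psi=0)\le2/p$ whenever $\|\boldsymbol\Sigma\|\le L$, $\mathbf A=\boldsymbol\Sigma-\mathbf I_p\ge0$ and*
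$$\operatorname{tr}(\mathbf A_U^3)>t_*^2\,|\mathbf A_U|_1\quad\text{for some }U\subset\{1,\dots,p\}.\tag{2}$$

Under (A1), $t_*^2=n^{-1+o(1)}$. This exponent is optimal, because the undetectable one-spike matrices in the proof of Theorem 1 satisfy $\operatorname{tr}(\mathbf A^3)\ge|\mathbf A|_1/n$.

The test $\psi$ is a weighted vote among linear statistics of $\mathbf S$. Its construction adapts Talagrand's duality between fractional covers and spread measures [13,21], which Lee et al. [18] used for planted subgraphs. The repeated conditioning in the proof is in the spirit of the proofs of the spread lemma [1,19]. The new ingredient is the triangle bound in Lemma 4.

Take $J_0=n\psi$ as the power enhancement component.

**Theorem 4.** *Under (A1), $\Pr(J_0=0\mid\mathcal H_0)\to1$, so the test that rejects when $J_1+J_0\ge z_\alpha$ has asymptotic size $\alpha$. Its power tends to 1 uniformly over $q$, $s$, $K$ and $\boldsymbol\Sigma\in\mathcal U_K^+$ with*
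$$\omega_1>(1+\ln p)\,r_K(t_*).$$
*The right-hand side is at most $n^{o(1)}r_K(n^{-1/2})$.*

Under (A1)–(A2), Theorems 1 and 4 determine the detection boundary on $\mathcal U_K^+$ for every $K$, up to a factor $n^{o(1)}$. The test does not use $q$, $s$ or $K$.

**Remark 1.** For unbounded $K$ and covariances of both signs, we do not close the gap between $r_K$ and $\bar r_K$. The tests serve to locate the information-theoretic limit, and we do not claim that they can be computed efficiently.

## 4. Examples

### 4.1. The class of Guo and Cui

Remark 3 of [14] uses the class
$$\mathcal U^*_{1/2}=\Big\{\boldsymbol\Sigma\succ0:\max_i\sum_j(\sigma_{ii}\sigma_{jj})^{1/4}|\sigma_{ij}|^{1/2}\le C_U\Big\},$$
where we fix $C_U>1$. Its members with at most $K$ spikes belong to $\mathcal U_K$ with $q=1/2$ and $s=L=C_U$. This holds because $\sigma_{ii}\ge1$ and each summand is at least $|\sigma_{ij}|$. Conversely, take $s=(C_U-1)/2$. The matrices in Theorem 1 then belong to $\mathcal U^*_{1/2}$ for large $n$, since the sum is at most $(1+\omega_1)^{1/2}(1+s)$. Table 1 follows.

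**Table 1.** Bounds on the detection boundary for $\omega_1$ in $\mathcal U^*_{1/2}$ under (A1).

| Alternatives | Lower bound | Upper bound |
|---|---|---|
| Any signs, bounded $K$ | $c(\ln p/n)^{1/3}$ | $C(\ln p/n)^{1/3}$ |
| Nonnegative loadings, unrestricted $K$ | $c(\ln p/n)^{3/10}$ | $C(\ln p/n)^{3/10}$ |
| Nonnegative covariances, any $K$ | $c\min(K^{1/9}n^{-1/3},n^{-3/10})$ | $n^{o(1)}\min(K^{1/9}n^{-1/3},n^{-3/10})$ |
| Any signs, unrestricted $K$ | $c(\ln p/n)^{3/10}$ | $C(\ln p/n)^{2/7}$ |

Every upper bound is polynomially smaller than the thresholding rate $(\ln p/n)^{1/4}$.

**Remark 2.** Condition (C5) of [14] asks for eigenvalue estimators with uniform error of order $\ln(\ln n)\,\tau$. Such estimators would detect all spikes larger than twice that error. By Table 1, no estimator satisfies (C5) even on the identity together with the one-spike members of $\mathcal U^*_{1/2}$. Likewise, the power formula (7) of [14] tends to 1 whenever $\sqrt n\,\omega_1\to\infty$, so it cannot hold uniformly on this class. Membership in $\mathcal U^*_{1/2}$ therefore cannot replace Conditions (C4)–(C5).

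### 4.2. An alternative that sparse eigenvalues miss

The population counterpart of the criterion in (1), taken over all sparsity levels, is
$$\vartheta(\mathbf A)=\max_{\|\mathbf x\|_2=1}\mathbf x^\top\mathbf A\mathbf x/\sqrt{\|\mathbf x\|_0}.$$

**Proposition 1.** *Assume (A1), with $q=1/2$ and $s$ fixed. For large $n$, there is $\boldsymbol\Sigma\in\mathcal U_\infty^+$ such that $\omega_1=n^{-7/24-o(1)}$ and $\vartheta(\mathbf A)\le n^{-1/2}$.*

Since $7/24<3/10$, the enhanced test detects this alternative. In contrast, its $k$-sparse eigenvalues exceed 1 by at most $\sqrt{k/n}=o(\tau\sqrt k)$. Consider the scan that rejects when the maximum in (1) exceeds the conservative critical value $2C_0\tau$, with $C_0$ as in (6) below. By (6), its power against this alternative tends to 0.

## Appendix. Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They depend at most on $q$, $L$, $\gamma$ and the splitting proportions. Throughout, $n$ is large.

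### A.1. The lower bound

Take positive integers $d,b,g$ with $d^2\le\min(b,g)$ and $m=bg\le p$. Draw a uniform $m$-subset $I$ of $\{1,\dots,p\}$. For each $h\le d$ and $i\in I$, draw an independent uniform color $z_h(i)\in\{1,\dots,g\}$. Set
$$N_{ij}=\#\{h:z_h(i)=z_h(j)\}\quad(i,j\in I),$$
and $N_{ij}=0$ otherwise. Thus $\mathbf N$ is the sum of $\mathbf 1_P\mathbf 1_P^\top$ over the $dg$ color classes $P$. Let $\mathcal E$ be the event that all classes have at most $2b$ elements and that $\sum_{j\ne i}(N_{ij}-1)_+\le3b$ for every $i$.

**Lemma 1.** *Let $\beta>0$, $a=\sqrt{\beta/(nb)}$ and $\kappa=e^\beta\{1+d(e^{10\beta}-1)/g\}^d$. On $\mathcal E$, the matrix $\mathbf A=a\mathbf N$ satisfies*
$$adb\le\|\mathbf A\|\le2adb,\qquad\max_i\sum_jA_{ij}^q\le2dba^q.\tag{3}$$
*Suppose that $b/\ln p\to\infty$, $adb\to0$ and $\kappa m^2/p\to0$. If $\mathbf A$ is drawn conditionally on $\mathcal E$, then the total variation distance between the resulting law of the sample and its null law tends to 0.*

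**Proof.** On $\mathcal E$, the entries of $\mathbf N$ are nonnegative integers and its row sums are at most $2db$. This gives both upper bounds in (3). For the lower bound, the Cauchy–Schwarz inequality gives $\mathbf 1_I^\top\mathbf N\mathbf 1_I=\sum_P|P|^2\ge dm^2/g=dbm$.

Each class size is binomial with mean $b$. Given $I$ and the colors of $i$, the $N_{ij}$ with $j\in I\setminus\{i\}$ are independent $\mathrm{Bin}(d,1/g)$ variables, and
$$\mathrm E\,2^{(N_{ij}-1)_+}\le\mathrm E(2^{N_{ij}}-N_{ij})\le e^{d/g}-d/g\le1+d^2/g^2.$$
As $md^2/g^2\le b$, Chernoff bounds give $\Pr(\mathcal E^c)\le pe^{-b/3}+p(e/8)^b\to0$.

Let primes denote an independent copy, and let $\Lambda_{\mathbf A}$ be the likelihood ratio of $\mathbf I_p+\mathbf A$ to $\mathbf I_p$. When $\|\mathbf A\|,\|\mathbf A'\|\le1/2$, the eigenvalues of $\mathbf A\mathbf A'$ lie in $[0,1/4]$. Gaussian integration, as in [2,7], then gives
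$$\mathrm E_{\mathbf I_p}(\Lambda_{\mathbf A}\Lambda_{\mathbf A'})=\det(\mathbf I_p-\mathbf A\mathbf A')^{-n/2}\le\exp(n\langle\mathbf A,\mathbf A'\rangle).$$

Fix $\mathbf A$ in $\mathcal E$, fix $I'$, and let $k=|I\cap I'|$. For $h\le d$, $i\in I\cap I'$ and a color $z$, put
$$y_{hi}(z)=\sum_{j\in I\cap I',\ j<i}N_{ij}\mathbf 1\{z'_h(j)=z\}.$$
Always $\sum_zy_{hi}(z)\le2db$. On $\mathcal E'$ we also have $y_{hi}(z)\le2b+3b$, because $N_{ij}\le1+(N_{ij}-1)_+$. The diagonal contributes $\beta kd^2/b\le\beta k$ to $n\langle\mathbf A,\mathbf A'\rangle$. Hence, on $\mathcal E'$,
$$n\langle\mathbf A,\mathbf A'\rangle\le\beta k+\frac{2\beta}b\sum_{h,i}\min\big[y_{hi}\{z'_h(i)\},5b\big].$$

Reveal the colors $z'_h(i)$ in lexicographic order of $(h,i)$. The function $y_{hi}$ is known before $z'_h(i)$ is revealed. By convexity, $e^{2\beta y/b}\le1+(e^{10\beta}-1)y/(5b)$ for $y\in[0,5b]$. The exponential of each of the $dk$ terms therefore has conditional mean at most $1+d(e^{10\beta}-1)/g$. It follows that the chi-square divergence of the mixture from the null law satisfies
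$$1+\chi^2\le\frac{\mathrm E\,\kappa^k}{\Pr(\mathcal E)^2}\le\frac{\{1+(\kappa-1)m/p\}^m}{\Pr(\mathcal E)^2}\to1.$$
The second inequality is the convex comparison of the hypergeometric and binomial laws [15, Theorem 4]. □

**Proof of Theorem 1.** For $\beta\in[1,\ln p]$, let $t=\sqrt{\beta/n}$ and
$$d=\big\lfloor\min\{K^{1/3},(s_t/2)^{1/(3-q)}\}\big\rfloor,\qquad b=\big\lfloor\{s_t/(2d)\}^{2/(2-q)}\big\rfloor.$$
Then $b\ge d^2$ and $b\ge\lfloor(s_t/2)^{2/(3-q)}\rfloor$, so $b/\ln p\to\infty$ by (A2). Since $a=t/\sqrt b$,
$$2dba^q\le s,\qquad adb\asymp r_K(t)\to0,\qquad bd^2\asymp r_K(t)^2/t^2\le p^{1/2-\gamma}.$$
It remains to choose $\beta$ and $g\ge d^2$ with $dg\le K$ and $\kappa m^2/p\to0$.

- For general $K$, take $\beta=1$ and $g=d^2$. Then $dg\le K$, $\kappa\le C$ and $m^2/p\le Cp^{-2\gamma}$.
- For $K=1$, take $\beta=\gamma\ln p/11$ and $g=d=1$. Then $\kappa=p^\gamma$ and $m^2/p\le Cp^{-2\gamma}$.
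- For $K=\infty$, take $\beta=\gamma\ln p/20$ and $g=\lceil d^2p^{\gamma/2}\rceil$. Then $\kappa\le ep^{\gamma/20}$ and $m^2/p\le Cp^{-\gamma}$.

In each case, (3) shows that the prior is supported on members of $\mathcal U_K^{++}$ with $\omega_1\asymp r_K(t)$. In the last two cases, $t\asymp\tau$. Lemma 1 completes the proof. □

### A.2. The projection test

We use Hölder's inequality in the following form, for weights $w_j\ge0$:
$$\Big(\sum_jw_j|x_j|\Big)^{2-q}\le\Big(\sum_jw_j|x_j|^q\Big)\Big(\sum_jw_jx_j^2\Big)^{1-q}.\tag{4}$$

**Lemma 2.** *Suppose that $\vartheta(\mathbf A)\le t$. If $\boldsymbol\Sigma\in\mathcal U_K$, then $\omega_1\le C\bar r_K(t)$. If $\boldsymbol\Sigma\in\mathcal U_\infty^{++}$, then $\omega_1\le Cr_\infty(t)$.*

**Proof.** Dividing $\mathbf A$ by $t$ replaces $s$ by $s_t$, so assume $t=1$. We first show that
$$\mathbf x^\top\mathbf A\mathbf x\le6\|\mathbf x\|_1\|\mathbf x\|_2\quad\text{for all }\mathbf x.\tag{5}$$
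As in [9], sort the coordinates of $\mathbf x\ne\mathbf 0$ by decreasing magnitude and cut them into consecutive blocks $\mathbf x_1,\mathbf x_2,\dots$ of size $k=\lceil\|\mathbf x\|_1^2/\|\mathbf x\|_2^2\rceil$. Then $\sum_j\|\mathbf x_j\|_2\le\|\mathbf x\|_2+\|\mathbf x\|_1/\sqrt k\le2\|\mathbf x\|_2$. The triangle inequality for the seminorm $(\mathbf x^\top\mathbf A\mathbf x)^{1/2}$ gives $\mathbf x^\top\mathbf A\mathbf x\le4\sqrt k\|\mathbf x\|_2^2$, which implies (5).

*Arbitrary rank.* Use the $i$th column $\mathbf a_i$ of $\mathbf A$ as a test vector; a related use of heavy rows appears in [16]. Since $A_{ii}\le1$,
$$\|\mathbf a_i\|_2^4=(\mathbf e_i^\top\mathbf A\mathbf a_i)^2\le\mathbf a_i^\top\mathbf A\mathbf a_i\le6\|\mathbf a_i\|_1\|\mathbf a_i\|_2.$$
By (4), $\|\mathbf a_i\|_1^{2-q}\le s(6\|\mathbf a_i\|_1)^{2(1-q)/3}$. Hence $\omega_1\le\max_i\|\mathbf a_i\|_1\le Cs^{3/(4-q)}$.

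*Rank at most $K<\infty$.* Let $u=(sK^{(1-q)/2})^{1/(2-q)}$ and $U=\{i:\|\mathbf a_i\|_2^2\ge\sqrt K\}$. For $i\notin U$, (4) gives $\|\mathbf a_i\|_1\le u$, so $\|\mathbf A_{U^c}\|\le u$. For $i\in U$, it gives $\|\mathbf a_i\|_1/\|\mathbf a_i\|_2\le uK^{-1/4}$. With $\nu=6uK^{-1/4}$, inequality (5) then yields
$$\sum_k\omega_k^3V_{ik}^2=\mathbf a_i^\top\mathbf A\mathbf a_i\le\nu\|\mathbf a_i\|_2^2=\nu\sum_k\omega_k^2V_{ik}^2.$$
At least half of the last sum therefore comes from indices with $\omega_k\le2\nu$. Summing over $i\in U$ gives $|U|\sqrt K/2\le4K\nu^2$, i.e., $|U|\le288u^2$. Since $\mathbf A$ is positive semidefinite,
$$\omega_1\le\|\mathbf A_U\|+\|\mathbf A_{U^c}\|\le\sqrt{|U|}+u\le18u.$$

*Nonnegative loadings.* Let $\mathbf v\ge0$ be a leading unit eigenvector, and let $\circ$ denote the entrywise product. By (5) and the Cauchy–Schwarz inequality,
$$\sum_{i,j}A_{ij}^2v_iv_j=\sum_k(\mathbf u_k\circ\mathbf v)^\top\mathbf A(\mathbf u_k\circ\mathbf v)\le6\sum_k(\mathbf u_k^\top\mathbf v)\|\mathbf u_k\circ\mathbf v\|_2\le6\sqrt{\omega_1}\Big(\sum_iA_{ii}v_i^2\Big)^{1/2}\le6\sqrt{\omega_1}.$$
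Also, $\sum_{i,j}A_{ij}^qv_iv_j\le s$. Now (4), with weights $v_iv_j$, gives $\omega_1^{2-q}\le s(6\sqrt{\omega_1})^{1-q}$. Thus $\omega_1\le Cs^{2/(3-q)}$. □

**Proof of Theorem 2.** Given $\widehat{\mathbf v}$, the ratio $n_2\widehat{\mathbf v}^\top\mathbf S^{(2)}\widehat{\mathbf v}/(1+\widehat{\mathbf v}^\top\mathbf A\widehat{\mathbf v})$ has the $\chi^2_{n_2}$ law. This proves the statement on size. Since $\sqrt n\,\tau\to\infty$, it now suffices to show that $\widehat{\mathbf v}^\top\mathbf A\widehat{\mathbf v}\ge\tau$ with probability tending to 1 uniformly.

For $|U|=k$, with probability at least $1-2e^{-x}$,
$$\|(\mathbf S^{(1)}-\boldsymbol\Sigma)_U\|\le C\big\{\sqrt{(k+x)/n_1}+(k+x)/n_1\big\};$$
see [22, Theorem 4.6.1]. Take $x=2k\ln p$ and a union bound. There is a constant $C_0$ such that, with probability $1-O(1/p)$,
$$|\mathbf x^\top(\mathbf S^{(1)}-\boldsymbol\Sigma)\mathbf x|\le C_0\tau\sqrt{\|\mathbf x\|_0}\quad\text{for all unit }\mathbf x\text{ with }\|\mathbf x\|_0\le\tau^{-2}.\tag{6}$$

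If the constant in the theorem is large enough, Lemma 2 gives $\vartheta(\mathbf A)>\max(L,2C_0+1)\tau$. As $\|\mathbf A\|\le L$, a vector attaining $\vartheta(\mathbf A)$ has at most $\tau^{-2}$ nonzero coordinates. Apply (6) to this vector and to $\widehat{\mathbf v}$. The result is
$$\widehat{\mathbf v}^\top\mathbf A\widehat{\mathbf v}\ge\{\vartheta(\mathbf A)-2C_0\tau\}\sqrt{\|\widehat{\mathbf v}\|_0}\ge\tau.\qquad\square$$

### A.3. The triangle bound

The next lemma is a form of the sampling approximation for products of nonnegative matrices; compare [10].

**Lemma 3.** *Let $\theta,M,w>0$ and $N=4\theta M/w$. There is a family $\mathcal Y$ of at most $p^{2N}$ matrices with the following property. If the $p\times p$ matrices $\mathbf G_2,\mathbf G_3$ have entries in $[0,\theta]$ and $|\mathbf G_2|_1,|\mathbf G_3|_1\le M$, then some $\mathbf Y\in\mathcal Y$ satisfies, for all $i,j$,*
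$$(\mathbf G_2\mathbf G_3)_{ij}\le2Y_{ij}+Cw\ln p,\qquad Y_{ij}\le2(\mathbf G_2\mathbf G_3)_{ij}+Cw\ln p.\tag{7}$$

**Proof.** Let $\mathcal Y$ consist of all sums $w\sum\mathbf 1_P\mathbf 1_{P'}^\top$ over lists of pairs of nonempty sets with total size $\sum(|P|+|P'|)\le N$. To encode a list, write out the elements of its sets, flag the first element of each set, and pad with blanks. This shows that $|\mathcal Y|\le(2p+1)^{\lfloor N\rfloor}\le p^{2N}$.

Let $k=\lceil\theta^2/w\rceil$. For each $\ell\le p$, perform $k$ independent trials with success probability $\theta^2/(kw)$. For each success, draw a pair $(P,P')$ by independently including each $i$ in $P$ with probability $(\mathbf G_2)_{i\ell}/\theta$ and each $j$ in $P'$ with probability $(\mathbf G_3)_{\ell j}/\theta$. Discard pairs containing an empty set, and let $\mathbf Y$ be the resulting sum.

The expected total size is at most $2\theta M/w$, so $\mathbf Y\in\mathcal Y$ with probability at least $1/2$. Each $Y_{ij}/w$ is a sum of independent Bernoulli variables and has mean $(\mathbf G_2\mathbf G_3)_{ij}/w$. For large $C$, Chernoff bounds and a union bound give (7) with probability at least $3/4$. Some outcome therefore has both properties. □

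Consider a symmetric random matrix $\mathbf G\ge0$ on a finite probability space. Call it *spread* if every random variable $\varphi\in[0,1]$ on that space with $\mathrm E\varphi>0$ satisfies
$$\|\mathrm E(\varphi\mathbf G)/\mathrm E\varphi\|_F^2\le1+\log_p(1/\mathrm E\varphi).\tag{8}$$
Two operations preserve this property. One is replacing $\mathbf G$ by a symmetric $\mathbf G'$ with $0\le\mathbf G'\le\mathbf G$. The other is conditional expectation, because $\mathrm E\{\varphi\,\mathrm E(\mathbf G\mid\mathbf Y)\}=\mathrm E\{\mathrm E(\varphi\mid\mathbf Y)\mathbf G\}$. Both also preserve almost sure upper bounds on the entries, on $|\cdot|_1$ and on $\|\cdot\|$.

**Lemma 4.** *Let $p\ge n$. If $\mathbf G$ is spread, and $\|\mathbf G\|\le\sqrt n$ and $|\mathbf G|_1\le M$ almost surely, then*
$$\mathrm E\operatorname{tr}(\mathbf G^3)\le\exp(C\sqrt{\ln n})\,M\ln p.$$

**Proof.** Let $R=\exp(\sqrt{\ln n})$, which is at least 10 for large $n$. A *state* consists of three spread matrices $\mathbf G_1,\mathbf G_2,\mathbf G_3$ on the given space, together with numbers $\theta_k>0$ and $M_k\le M$ such that, almost surely,
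$$\|\mathbf G_k\|\le\sqrt n,\qquad\max_{i,j}(\mathbf G_k)_{ij}\le\theta_k,\qquad|\mathbf G_k|_1\le M_k.$$
Its *value* is $\Delta=\mathrm E\operatorname{tr}(\mathbf G_1\mathbf G_2\mathbf G_3)$. The initial state has $\mathbf G_k=\mathbf G$, $\theta_k=\sqrt n$ and $M_k=M$.

The value does not depend on the order of the three symmetric matrices, so label them such that $\theta=\theta_1=\max_k\theta_k$. The entries of a product of two of them are at most $n$, and also at most $\theta M$.

*Terminal states.* Call a state terminal in any of the following cases.

- $\theta\le n^{-1/2}$. Then $\Delta\le\mathrm E(\|\mathbf G_1\|_F\|\mathbf G_2\|_F\|\mathbf G_3\|)\le\theta M\sqrt n\le M$.
- $M_k\le M/n$ for some $k$. Then $\Delta\le nM_k\le M$.
- $\theta M_1\le R^3$. Then $\Delta\le M_1\theta M\le R^3M$.

*Splitting a nonterminal state.* Apply Lemma 3 with $w=R^3M/M_1$, so that $N=4\theta M_1/R^3>4$. For each outcome, choose $\mathbf Y\in\mathcal Y$ satisfying (7), and put $\mathbf H=\mathrm E(\mathbf G_1\mid\mathbf Y)$. We have $\mathrm E\langle\mathbf G_1,\mathbf Y\rangle=\mathrm E\langle\mathbf H,\mathbf Y\rangle$ and $wM_1=R^3M$. The two inequalities in (7) therefore give
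$$\Delta\le2\,\mathrm E\langle\mathbf H,\mathbf Y\rangle+CR^3M\ln p\le4\,\mathrm E\langle\mathbf H,\mathbf G_2\mathbf G_3\rangle+CR^3M\ln p.\tag{9}$$

Call a value of $\mathbf Y$ rare if its probability is less than $p^{-2N-1}$. The rare values have total probability at most $1/p$, so they contribute at most $nM_1/p\le M$ to the last expectation in (9). Redefine $\mathbf H$ to be zero on them. Then (9) remains valid with a larger $C$ in its final bound. For any other value of $\mathbf Y$, apply (8) to $\mathbf G_1$, taking $\varphi$ to be the indicator of that value. This gives
$$\|\mathbf H\|_F^2\le2N+2\le10\,\theta M_1/R^3.$$

Write $\mathbf H=\mathbf H'+\mathbf H''$, where $\mathbf H'$ keeps the entries that are at most $\theta/R$. Then $|\mathbf H'|_1\le M_1$ and
$$|\mathbf H''|_1\le(R/\theta)\|\mathbf H\|_F^2\le10M_1/R^2\le M_1/R.$$
Both parts are spread and have spectral norm at most $\sqrt n$. Replacing $(\mathbf G_1,\theta_1,M_1)$ by $(\mathbf H',\theta_1/R,M_1)$ or by $(\mathbf H'',\theta_1,M_1/R)$ thus produces two new states. By (9), their values $\Delta'$ and $\Delta''$ satisfy
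$$\Delta\le4(\Delta'+\Delta'')+CR^3M\ln p.\tag{10}$$

*Iteration.* Each split divides one of the six numbers $\theta_k,M_k$ by $R$. A number is divided only while it exceeds $1/n$ times its initial value. Since $R^{\sqrt{\ln n}}=n$, every branch reaches a terminal state within $h=6(\sqrt{\ln n}+1)$ splits. Iterating (10) bounds the initial value by $C8^{h+1}R^3M\ln p$, as required. □

### A.4. The enhanced test

**Proof of Theorem 3.** *Step 1: discretization.* Let $\mathcal B$ be the set of symmetric matrices $\mathbf B\ge0$ with $\|\mathbf B\|\le L$. Let $\mathcal F$ be the finite set of $\mathbf F\in\mathcal B$ whose entries are multiples of $p^{-6}$ and that satisfy
$$\operatorname{tr}(\mathbf F^3)>t_*^2|\mathbf F|_1/2.\tag{11}$$
Since $\operatorname{tr}(\mathbf F^3)\le|\mathbf F|_1^3$, these matrices have $t_*/2\le|\mathbf F|_1\le Lp$.

In the same way, (2) implies $\operatorname{tr}(\mathbf A_U^3)>t_*^3\ge p^{-3/2}$. Rounding the entries of $\mathbf A_U$ down to multiples of $p^{-6}$ reduces this trace by at most $3L^2p^{-3}$. Hence every alternative in the theorem satisfies $\mathbf A\ge\mathbf F$ for some $\mathbf F\in\mathcal F$.

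For $\mathbf B\in\mathcal B$ and $\|\boldsymbol\Sigma\|\le L$, the Hanson–Wright inequality [22, Theorem 6.2.1] gives
$$\Pr\nolimits_{\boldsymbol\Sigma}(|\langle\mathbf B,\mathbf S-\boldsymbol\Sigma\rangle|\ge x)\le2\exp[-cn\min\{x^2/(L\|\mathbf B\|_F)^2,\ x/L^2\}].$$
Thus, for some $c_1=c_1(L)>0$,
$$\Pr\nolimits_{\boldsymbol\Sigma}\big(|\langle\mathbf B,\mathbf S-\boldsymbol\Sigma\rangle|\ge\|\mathbf B\|_F^2/2\big)\le\varepsilon(\mathbf B):=2\exp(-c_1n\|\mathbf B\|_F^2).\tag{12}$$

*Step 2: a fractional cover.* Say that $\mathbf B$ *covers* $\mathbf F$ if $\langle\mathbf B,\mathbf F\rangle\ge\|\mathbf B\|_F^2$. For each subset of $\mathcal F$, select a matrix of largest Frobenius norm among those in $\mathcal B$ that cover all its members. One exists by compactness, since the zero matrix covers everything. Let $\mathcal B_0$ be the finite set of selected matrices, and consider the linear program
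$$\text{minimize }\sum_{\mathbf B\in\mathcal B_0}y_{\mathbf B}\,\varepsilon(\mathbf B)\quad\text{subject to}\quad y_{\mathbf B}\ge0,\quad\sum_{\mathbf B\text{ covers }\mathbf F}y_{\mathbf B}\ge1\ \ (\mathbf F\in\mathcal F).$$
We claim that its value is at most $1/p$.

Suppose otherwise. By duality, there is a random $\mathbf F\in\mathcal F$ with $\Pr(\mathbf B\text{ covers }\mathbf F)\le p\,\varepsilon(\mathbf B)$ for all $\mathbf B\in\mathcal B_0$. By the choice of $\mathcal B_0$, this holds for all $\mathbf B\in\mathcal B$. The values of $|\mathbf F|_1$ fall into fewer than $p$ dyadic intervals. Condition on the most likely interval, say $(M/2,M]$. Under the conditional law,
$$\Pr(\mathbf B\text{ covers }\mathbf F)\le p^2\varepsilon(\mathbf B)\qquad(\mathbf B\in\mathcal B).$$

Given $\varphi$ as in (8), take $\mathbf B=\mathrm E(\varphi\mathbf F)/(2\mathrm E\varphi)\in\mathcal B$. Split according to whether $\mathbf B$ covers $\mathbf F$, and use $\|\mathbf F\|_F\le L\sqrt p$:
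$$2\|\mathbf B\|_F^2\,\mathrm E\varphi=\mathrm E(\varphi\langle\mathbf B,\mathbf F\rangle)\le\|\mathbf B\|_F^2\,\mathrm E\varphi+Lp^{5/2}\|\mathbf B\|_F\,\varepsilon(\mathbf B).$$
So either $\|\mathbf B\|_F\le p^{-1/2}$ or $\mathrm E\varphi\le Lp^3\varepsilon(\mathbf B)$. In both cases,
$$4\|\mathbf B\|_F^2\le C_1^2\tau^2\{1+\log_p(1/\mathrm E\varphi)\}$$
for a constant $C_1\ge L$ that depends only on $L$.

Therefore $\mathbf G=\mathbf F/(C_1\tau)$ is spread and $\|\mathbf G\|\le\sqrt n$. Lemma 4 gives
$$\mathrm E\operatorname{tr}(\mathbf F^3)\le C_1^2\exp(C\sqrt{\ln n})\,M(\ln p)^2/n.$$
On the other hand, (11) gives $\operatorname{tr}(\mathbf F^3)>t_*^2M/4$. For large $C_*$ this is a contradiction, and the claim follows.

*Step 3: the test.* With optimal weights $y_{\mathbf B}$, set $\psi=1$ if and only if
$$\sum_{\mathbf B\in\mathcal B_0}y_{\mathbf B}\,\mathbf 1\{\langle\mathbf B,\mathbf S-\mathbf I_p\rangle\ge\|\mathbf B\|_F^2/2\}\ge1/2.$$
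Let $W$ be the total weight of the matrices for which the event in (12) occurs. By Step 2 and Markov's inequality, $\Pr_{\boldsymbol\Sigma}(W\ge1/2)\le2/p$.

Suppose that $W<1/2$. If $\boldsymbol\Sigma=\mathbf I_p$, then $\psi=0$. If $\mathbf A\ge\mathbf F$ for some $\mathbf F\in\mathcal F$, then each $\mathbf B$ covering $\mathbf F$ has $\langle\mathbf B,\mathbf A\rangle\ge\|\mathbf B\|_F^2$. Those for which the event in (12) does not occur have total weight greater than $1/2$, and all of them contribute to the sum defining $\psi$. Hence $\psi=1$. □

**Lemma 5.** *If $\mathbf A\ge0$ is positive semidefinite, then $\|\mathbf A\|\le(1+\ln p)\max_{U\ne\emptyset}|\mathbf A_U|_1/|U|$.*

**Proof.** Let $\lambda$ be the maximum. Order the coordinates so that a leading unit eigenvector has $v_1\ge\dots\ge v_p\ge v_{p+1}:=0$. Then $\mathbf v=\sum_k(v_k-v_{k+1})\mathbf 1_{\{1,\dots,k\}}$. The triangle inequality and summation by parts give
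$$\|\mathbf A\|^{1/2}\le\sqrt\lambda\sum_kv_k(\sqrt k-\sqrt{k-1})\le\sqrt\lambda\Big(\sum_{k\le p}1/k\Big)^{1/2}.\qquad\square$$

**Proof of Theorem 4.** The statement under $\mathcal H_0$ follows from Theorems 2 and 3. Since $J_1\ge-\sqrt n$, the test rejects whenever $\psi=1$. It thus suffices to show that $\omega_1\le(1+\ln p)r_K(t_*)$ for every $\boldsymbol\Sigma\in\mathcal U_K^+$ that violates (2).

Rescale so that $t_*=1$, which replaces $s$ by $s_{t_*}$. Then $\operatorname{tr}(\mathbf A_U^3)\le|\mathbf A_U|_1$ for every $U$. Taking singletons gives $A_{ii}\le1$. Let $U$ attain the maximum $\lambda$ in Lemma 5, and put $m=|U|$ and $\mu=\operatorname{tr}(\mathbf A_U^2)/m$. Then
$$\lambda^3\le\operatorname{tr}(\mathbf A_U^3)\le m\lambda,$$
so $\lambda\le\sqrt m$.

The matrix $\mathbf A_U$ has at most $K$ nonzero eigenvalues, all positive. The Cauchy–Schwarz and Hölder inequalities give
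$$(m\mu)^2\le\operatorname{tr}(\mathbf A_U)\operatorname{tr}(\mathbf A_U^3)\le m^2\lambda,\qquad m\mu\le K^{1/3}(m\lambda)^{2/3}\le K^{1/3}m.$$
Hence $\mu\le\min(\sqrt\lambda,K^{1/3})$. Applying (4) to the entries of $\mathbf A_U$ gives $\lambda^{2-q}\le s\mu^{1-q}$. Together these imply
$$\lambda\le\min\{(sK^{(1-q)/3})^{1/(2-q)},\,s^{2/(3-q)}\}=r_K(1),$$
and Lemma 5 gives the required bound. Finally, in the original units, $r_K(t_*)\le t_*\sqrt n\,r_K(n^{-1/2})$, and $(1+\ln p)\,t_*\sqrt n=n^{o(1)}$ under (A1). □

**Proof of Proposition 1.** For a prime $Q$, consider the graph whose vertices are the alternating forms on $\mathbb F_Q^5$, two forms being adjacent when their difference has rank 2. We use the following standard facts about this graph and the Grassmann graph [5].

- The graph has $Q^{10}$ vertices, degree $(Q^2+1)(Q^5-1)$ and least eigenvalue $-(Q^2+1)$.
- Adjacent vertices have $Q^5+Q^4-Q^2-2$ common neighbors. Nonadjacent vertices have $Q^2(Q^2+1)$.
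- Each neighborhood induces the $(Q-1)$-clique extension of the Grassmann graph of planes in $\mathbb F_Q^5$. The second largest eigenvalue of this extension is $Q^4-Q^2-1$.

Let a vertex set $U$ induce a subgraph of minimum degree $\delta$, attained at $x$. The full neighborhood of $x$ induces a regular graph with density at most $1/2$ and second eigenvalue at most $Q^4$. The $\delta$ neighbors of $x$ in $U$ therefore induce average degree at most $\delta/2+Q^4$. Counting the edges from them to the nonneighbors of $x$ in $U$ gives
$$\delta(\delta/2-Q^4-1)\le2Q^4|U|.$$
If $\delta>8Q^4$, this implies $\delta^2\le8Q^4|U|$. If $\delta\le8Q^4$, the same bound follows from $\delta\le|U|$. Deleting vertices of minimum degree one at a time shows that every $U$ spans at most $3Q^2|U|^{3/2}$ edges.

Let $\boldsymbol\Gamma$ be the adjacency matrix, and let $\mathbf A=a\{\mathbf I+\boldsymbol\Gamma/(Q^2+1)\}$, padded with zeros. This matrix is nonnegative and positive semidefinite. It has $\omega_1=aQ^5$ and $\max_i\sum_jA_{ij}^{1/2}\le2\sqrt a\,Q^6$. Applying Lemma 5 to its principal submatrices, together with the edge bound, gives $\vartheta(\mathbf A)\le7a(1+\ln p)$.

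Take $a=\{7\sqrt n(1+\ln p)\}^{-1}$, and let $Q$ be the largest prime with $2\sqrt a\,Q^6\le s$. By Bertrand's postulate, $Q\asymp a^{-1/12}$. Thus $Q^{10}=n^{5/12+o(1)}\le p$, $\vartheta(\mathbf A)\le n^{-1/2}$ and $\omega_1\asymp a^{7/12}=n^{-7/24-o(1)}$. □
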